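\documentclass[11pt,a4paper]{article}

\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\tp}{^\top}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sp}{\mathrm{Sp}}

\title{A Global Optimality Inequality for the Quadratic Penalty Function of the Symplectic Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $p$ smallest symplectic eigenvalues of a positive-definite matrix $A$ can be computed by minimizing a trace-penalty function $f_\beta$. Wang, Xiao and Liu showed that every second-order stationary point of $f_\beta$ is a global minimizer once the penalty parameter $\beta$ exceeds the $p$-th symplectic eigenvalue. Their theorem concerns exact stationary points, so it bounds neither the error of a computed solution nor the work needed to find one. In this paper, we strengthen it to an inequality with a universal constant. For every symmetric $A$, every $\beta>0$ and every point $X$ with positive semi-definite Hessian, stationary or not, we prove that $f_\beta(X)-\inf f_\beta\le 2\langle\nabla f_\beta(X),X\rangle$. With one more term, linear in the smallest Hessian eigenvalue, the inequality holds at every point. The constants involve no eigenvalue gap, condition number or dimension, and the infimum need not be attained. We deduce error bounds for Ritz values and eigenspaces, the same inequality on the symplectic Stiefel manifold, and a negative-curvature method that converges to the global minimum at the rate $O(1/k)$ from any initial point.
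\end{abstract}

\section{Introduction}

For a positive integer $k$, let
\begin{equation*}
J_k=\begin{bmatrix}0&I_k\\-I_k&0\end{bmatrix}.
\end{equation*}
Throughout, $1\le p\le n$. The symplectic Stiefel manifold is the set
\begin{equation*}
\Sp(2p,2n):=\{X\in\bb{R}^{2n\times 2p}\mid X\tp J_nX=J_p\}.
\end{equation*}
By Williamson's theorem \cite{Williamson}, each symmetric positive-definite (SPD) matrix $A\in\bb{R}^{2n\times 2n}$ admits an $S\in\Sp(2n,2n)$ with
\begin{equation}\label{eq:williamson}
S\tp AS=\begin{bmatrix}D&0\\0&D\end{bmatrix},\qquad D=\Diag(d_1,\dots,d_n),\qquad 0<d_1\le\dots\le d_n.
\end{equation}
The numbers $d_j=d_j(A)$ are the symplectic eigenvalues of $A$. They are basic invariants of Gaussian quantum states \cite{Hiroshima}, and computing them is equivalent to solving a definite Bethe--Salpeter eigenvalue problem; see \cite{ShanShao}. For a singular $A\succeq0$ we set $d_j(A):=\lim_{t\downarrow0}d_j(A+tI)$, so that $J_nA$ still has the eigenvalues $\pm\ii d_j$.

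\subsection{Optimization models and their known guarantees}

For SPD $A$, the trace minimization theorem \cite{Hiroshima,BhatiaJain} identifies $d_1+\dots+d_p$ with the optimal value of
\begin{equation}\label{COP}\tag{COP}
\min_{X\in\bb{R}^{2n\times2p}}\ \frac12\inner{X,AX}\qquad\text{s.\,t.}\quad X\tp J_nX=J_p.
\end{equation}
Son, Absil, Gao and Stykel \cite{SAGS} proved that all local minimizers of \eqref{COP} are global. Son and Stykel \cite{SonStykel} extended the trace minimization theorem to semi-definite matrices with a symplectic kernel.

Following the trace-penalty model of \cite{WYLZ} for standard eigenvalues, Wang, Xiao and Liu \cite{WXL} introduced
\begin{equation}\label{TPM}\tag{TPM}
\min_{X\in\bb{R}^{2n\times2p}}\ f_\beta(X):=\frac12\inner{X,AX}+\frac\beta4\big\|X\tp J_nX-J_p\big\|_F^2 .
\end{equation}
For $A\succ0$ and $\beta>d_p$, they showed that the minimizers of \eqref{TPM} span the wanted eigenspace. Their main result \cite[Theorem 7 and Corollary 1]{WXL} is that, under the same assumptions, every second-order stationary point of \eqref{TPM} is a global minimizer. Related recent work establishes the equivalence of stationary points for a constraint dissolving penalty \cite{ZLXT}, and computes the Riemannian Hessian spectrum at the minimizers of weighted versions of \eqref{COP} \cite{PengGao}. These results do not bound the global error at a point that is only approximately stationary.

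Bounds of that kind are known when a convex relaxation is available. For Burer--Monteiro factorizations they require a nearly rank-deficient factor \cite{BVB,ZFZ}. The inequality of Mei, Misiakiewicz, Montanari and Oliveira \cite{MMMO} applies to non-stationary points with a nearly semi-definite Hessian, a viewpoint that we adopt, but it has a rank-dependent error term. The closest result in the symplectic setting is due to Xie, Zhu and Tang \cite{XZT}. They bound the objective error at approximate second-order stationary points of the nearest symplectic matrix problem when $n\ge2p-1$. They also extend their duality and curvature results to weights whose lowest eigenvalue has complex multiplicity at least $2p-1$. Their objective allows a linear term, which we do not treat. For \eqref{COP}, however, their condition reads $d_1=\dots=d_{2p-1}$. A restriction of this type is inherent in arguments through strong duality, because the Lagrangian dual of \eqref{COP} has the value $pd_1$ (take a zero target in \cite[Proposition 5.2]{XZT}). There is thus a duality gap whenever $d_1<d_p$.

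\subsection{Contributions}

Write $f_\beta^\star:=\inf f_\beta$, and let
\begin{equation*}
\lambda(X):=\max\big\{0,\,-\lambda_{\min}(\nabla^2f_\beta(X))\big\}.
\end{equation*}
Our main result (Theorem \ref{thm:main}) states that, for every symmetric $A$ and every $\beta>0$,
\begin{equation}\label{eq:intro1}
\nabla^2f_\beta(X)\succeq0\quad\Longrightarrow\quad f_\beta(X)-f_\beta^\star\le2\inner{\nabla f_\beta(X),X}.
\end{equation}
It follows (Theorem \ref{thm:all}) that all $X,Y\in\bb{R}^{2n\times2p}$ satisfy
\begin{equation}\label{eq:intro2}
f_\beta(X)-f_\beta(Y)\le2\inner{\nabla f_\beta(X),X}+\frac{\lambda(X)}2\left(3\|X\|_F^2+\|Y\|_F^2\right).
\end{equation}
The theorem of \cite{WXL} is the case $A\succ0$, $\beta>d_p$, $\nabla f_\beta(X)=0$ of \eqref{eq:intro1}. Beyond removing the assumptions on $A$ and $\beta$, inequality \eqref{eq:intro1} replaces the $4np$ first-order equations by a single scalar and bounds the error linearly in that scalar. The best constant in \eqref{eq:intro1} is $1/2$ for $p=1$, and it lies in $(1/2,2]$ for $p\ge2$.

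We then transfer the inequality to the eigenvalue problem. We obtain gap-free error bounds for the Ritz values extracted from $X$, and we prove the analogue of \eqref{eq:intro2} for \eqref{COP} with no multiplicity condition. Finally, we give a method for \eqref{TPM} whose error after $k$ iterations is $O(1/k)$, with an explicit constant and a stopping test that certifies the accuracy. The convergence theorem in \cite{WXL} asserts only that the gradients tend to zero.

The proof uses neither duality nor a classification of stationary points, and it is independent of the proof in \cite{WXL}. Rank-one directions first give lower bounds on the eigenvalues of a perturbed Hermitian pencil. Two circle symmetries of $f_\beta$ then allow us to bound the effect of the perturbation by $\inner{\nabla f_\beta(X),X}$.

\subsection{Organization}

Section \ref{sec:model} proves the inequalities and derives their consequences for \eqref{COP}. Section \ref{sec:alg} presents the method and its complexity. Section \ref{sec:con} lists the questions that remain open.

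\section{Quantitative Exactness of the Trace Penalty Function}\label{sec:model}

We first write $f_\beta$ in complex form and then draw the consequences of a positive semi-definite Hessian. The main theorems follow in Section \ref{sec:main}, and Section \ref{sec:cop} returns to the constrained problem.

\subsection{Preliminaries and Notations}\label{sec:prelim}

The conjugate and the conjugate transpose of $Z$ are $\bar Z$ and $Z^*$, and $\inner{X,Y}:=\operatorname{Re}\tr(X^*Y)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbol $\oplus$ denotes a block diagonal sum. We put $t_+:=\max\{t,0\}$, and we write $M=M_+-M_-$ for the splitting of a Hermitian matrix into its positive and negative parts. With $W:=X\tp J_nX$, we have
\begin{align}
\nabla f_\beta(X)&=AX-\beta J_nX(W-J_p),\label{eq:grad}\\
\nabla^2f_\beta(X)(\Delta,\Delta)&=\inner{\Delta,A\Delta}+\beta\big\langle W-J_p,\Delta\tp J_n\Delta\big\rangle+\frac\beta2\big\|X\tp J_n\Delta+\Delta\tp J_nX\big\|_F^2.\label{eq:hess}
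\end{align}
Replacing $(A,\beta)$ by $(A/\beta,1)$ divides $f_\beta$ and every $d_j$ by $\beta$. \emph{In the rest of this subsection and in Section \ref{sec:curv} we therefore take $\beta=1$ and write $f=f_1$.}

Let $B:=-\ii J_n$, so that $B^*=B$, $B\tp=\bar B=-B$ and $B^2=I$. We identify $X=[X_1\ X_2]$ with $Z:=(X_1+\ii X_2)/\sqrt2\in\bb{C}^{2n\times p}$ and define
\begin{equation*}
H:=Z^*BZ,\qquad K:=Z\tp BZ=-K\tp,\qquad M:=I_p-H.
\end{equation*}
The unitary matrix $\Phi_p:=\frac1{\sqrt2}\left[\begin{smallmatrix}I_p&I_p\\ \ii I_p&-\ii I_p\end{smallmatrix}\right]$ satisfies $X\Phi_p=[Z\ \bar Z]$, and
\begin{equation}\label{eq:blocks}
\Phi_p^*(-\ii J_p)\Phi_p=\begin{bmatrix}I_p&0\\0&-I_p\end{bmatrix},\qquad
\Phi_p^*(-\ii W)\Phi_p=[Z\ \bar Z]^*B[Z\ \bar Z]=\begin{bmatrix}H&K^*\\K&-\bar H\end{bmatrix}.
\end{equation}
Let $h_1\ge\dots\ge h_p$ be the eigenvalues of $H$, and let $\mu_j:=1-h_j$ be those of $M$. By \eqref{eq:blocks}, the symmetric part of $J_p\tp W$ has the eigenvalues $h_1,h_1,\dots,h_p,h_p$. Moreover,
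\begin{equation}\label{eq:fZ}
f(Z)=\tr(Z^*AZ)+\tfrac12\|H-I_p\|_F^2+\tfrac12\|K\|_F^2 .
\end{equation}
For real $t$, expand $f(Z+tE)=f(Z)+2t\,\ell(E)+t^2q(E)+O(t^3)$. Then
\begin{align}
\ell(E)&=\inner{E,AZ}-\inner{M,Z^*BE}+\big\langle K,Z\tp BE\big\rangle,\label{eq:ell}\\
q(E)&=\inner{E,AE}-\inner{M,E^*BE}+\big\langle K,E\tp BE\big\rangle\notag\\
&\qquad+\tfrac12\|Z^*BE+E^*BZ\|_F^2+\tfrac12\|Z\tp BE+E\tp BZ\|_F^2,\label{eq:q}
\end{align}
and $\nabla^2f(X)\succeq0$ means that $q\ge0$. Define
\begin{equation}\label{eq:Gamma}
\Gamma:=Z^*AZ-HM+K^*K,\qquad \gamma:=\tr\Gamma=\ell(Z)=\tfrac12\inner{\nabla f(X),X}.
\end{equation}
Comparing \eqref{eq:Gamma} with \eqref{eq:fZ} gives
\begin{equation}\label{eq:fgamma}
f(Z)=\gamma+\tfrac p2-\tfrac12\|H\|_F^2-\tfrac12\|K\|_F^2 .
\end{equation}

When $A\succ0$, take $S$ from \eqref{eq:williamson} and write $S\Phi_n=[F\ \bar F]$. Then
\begin{equation}\label{eq:frame}
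[F\ \bar F]^*A[F\ \bar F]=D\oplus D,\qquad [F\ \bar F]^*B[F\ \bar F]=I_n\oplus(-I_n),\qquad AF=BFD.
\end{equation}
There are unique $U,V\in\bb{C}^{n\times p}$ with $Z=FU+\bar FV$. We call them the \emph{Williamson coordinates} of $Z$ with respect to $A$. They satisfy
\begin{equation}\label{eq:UV}
\begin{aligned}
Z^*AZ&=U^*DU+V^*DV,&\qquad H&=U^*U-V^*V,\\
K&=V\tp U-U\tp V,& Z\tp BF&=V\tp .
\end{aligned}
\end{equation}

For a complex Hermitian $C\succ0$ of order $2n$, the matrix $C^{-1/2}BC^{-1/2}$ has $n$ positive eigenvalues. We denote their reciprocals by $d_1(C)\le\dots\le d_n(C)$. By \eqref{eq:frame}, these are the symplectic eigenvalues when $C$ is real. The following facts are standard; compare \cite{KSV,BhatiaJain}.

\begin{lemma}\label{lem:pencil}
Let $C\succ0$ be Hermitian.
\begin{enumerate}
\item[(i)] For each $j\le n$, there is a $j$-dimensional subspace on which $v^*Cv\le d_j(C)\,v^*Bv$.
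\item[(ii)] If $C\preceq C'$, then $d_j(C)\le d_j(C')$ for all $j$.
\item[(iii)] If $E\in\bb{C}^{2n\times k}$ and $E^*BE\succ0$, then for each $j\le k$ the $j$-th smallest eigenvalue of $(E^*BE)^{-1}E^*CE$ is at least $d_j(C)$.
\item[(iv)] If $C$ is real and $C=EE^*$ with $E\in\bb{C}^{2n\times m}$, then $\|E^*BE\|_*=2\sum_{j=1}^nd_j(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i)--(iii) follow from the Courant--Fischer formula
\begin{equation*}
\frac1{d_j(C)}=\max_{\dim\mathcal V=j}\ \min_{0\ne v\in\mathcal V}\frac{v^*Bv}{v^*Cv}>0 .
\end{equation*}
For (iv), the nonzero eigenvalues of the Hermitian matrix $E^*BE$ are those of $BC$. By \eqref{eq:frame} and its conjugate, they are $\pm d_j(C)$.
\end{proof}

The minimizers of $f$ were determined in \cite{WXL} for $d_p<1$. We need the optimal value without this restriction, together with a pointwise lower bound. For $d\ge0$ let
\begin{equation*}
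\psi(d):=\min_{h\in\bb{R}}\left\{dh_++\tfrac12(h-1)^2\right\}=\tfrac12-\tfrac12(1-d)_+^2 .
\end{equation*}

\begin{lemma}\label{lem:value}
If $A\succ0$, then
\begin{equation*}
f(Z)\ge\sum_{j=1}^p\left(d_j(h_j)_++\tfrac12(h_j-1)^2\right)\ \text{ for all }Z,\qquad\text{and}\qquad f^\star=\sum_{j=1}^p\psi(d_j).
\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{eq:fZ}, $f$ is invariant under right multiplication of $Z$ by a unitary matrix. Hence we may assume that $H=\Diag(h_1,\dots,h_p)$. Let $h_1,\dots,h_r$ be the positive entries, and let $z_j$ be the columns of $Z$. Lemma \ref{lem:pencil}(iii) gives $\sum_{j\le k}z_j^*Az_j/h_j\ge\sum_{j\le k}d_j$ for every $k\le r$. Since the $h_j$ are nonincreasing, summation by parts yields $\sum_{j\le r}z_j^*Az_j\ge\sum_{j\le r}d_jh_j$. This proves the first claim, and hence $f^\star\ge\sum_{j\le p}\psi(d_j)$. Equality holds when the $j$-th column of $Z$ is $(1-d_j)_+^{1/2}$ times the $j$-th column of $F$.
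\end{proof}

\subsection{Points with Positive Semi-Definite Hessian}\label{sec:curv}

Throughout this subsection, $A$ is symmetric and $\nabla^2f(X)\succeq0$. Nothing is assumed about $\nabla f(X)$. Our goal is to show that $\mu_1,\dots,\mu_p$ are lower bounds for $d_1,\dots,d_p$, up to a total error of $3\gamma$.

\begin{lemma}\label{lem:sym}
We have $A\succeq0$ and $\Gamma\succeq0$. If $A\succ0$, then the Williamson coordinates of $Z$ satisfy
\begin{equation}\label{eq:V}
\tr(V^*DV)+\tr(MV^*V)\le\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Given $u\in\bb{R}^{2n}$, choose a unit vector $b\in\bb{R}^{2p}$ with $X\tp J_nu\in\bb{R}b$. For $\Delta=ub\tp$, both $\Delta\tp J_n\Delta$ and $X\tp J_n\Delta+\Delta\tp J_nX$ vanish. Thus \eqref{eq:hess} gives $u\tp Au\ge0$.

Next, suppose that $f(Z+(e^{\ii t}-1)E)$ does not depend on $t\in\bb{R}$. The coefficient of $t^2$ in its expansion is $q(\ii E)-\ell(E)$, and therefore
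\begin{equation*}
\ell(E)=q(\ii E)\ge0 .
\end{equation*}
This applies to $E=Zaa^*$ for any unit vector $a\in\bb{C}^p$, because $I+(e^{\ii t}-1)aa^*$ is unitary. By \eqref{eq:ell}, $\ell(Zaa^*)=a^*\Gamma a$. Hence $\Gamma\succeq0$.

It also applies to $E=FU$. Indeed, by \eqref{eq:UV}, replacing $U$ by $e^{\ii t}U$ preserves $Z^*AZ$ and $H$, and it multiplies $K$ by $e^{\ii t}$. Hence $\ell(\bar FV)=\gamma-\ell(FU)\le\gamma$. On the other hand, differentiating $f(FU+t\bar FV)$ at $t=1$ gives
\begin{equation*}
\ell(\bar FV)=\tr(V^*DV)+\tr(MV^*V)+\tfrac12\|K\|_F^2 .
\end{equation*}
This proves \eqref{eq:V}.
\end{proof}

We now test the Hessian on complex rank-one directions with a suitable phase, as is also done in \cite[Theorem 3.3]{XZT}. There, a dimension count makes the direction tangent to the constraint. Our directions need not be tangent. We absorb the resulting error into the Hermitian matrix
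\begin{equation*}
A^\sharp:=A+B\bar ZZ\tp B,\qquad\text{for which}\qquad v^*A^\sharp v=v^*Av+\|Z\tp Bv\|_2^2 .
\end{equation*}

\begin{proposition}\label{prop:rankone}
If $A\succ0$, then $\mu_j\le d_j(A^\sharp)$ for $j=1,\dots,p$.
\end{proposition}

\begin{proof}
Let $\mathcal A\subset\bb{C}^p$ be spanned by orthonormal eigenvectors of $M$ for $\mu_j,\dots,\mu_p$, so that $\mathcal A$ has codimension $j-1$. By Lemma \ref{lem:pencil}(i), there is a $v\ne0$ with
\begin{equation*}
Z^*Bv\in\mathcal A\qquad\text{and}\qquad 0<v^*A^\sharp v\le d_j(A^\sharp)\,v^*Bv.
\end{equation*}
Choose a unit vector $a\in\mathcal A$ with $Z^*Bv\in\bb{R}a$, and put $E:=\ii va^*$ and $c:=Z\tp Bv$. Then $Z^*BE$ is skew-Hermitian. Also $E\tp BE=0$, because $v\tp Bv=0$. Finally,
\begin{equation*}
\tfrac12\|Z\tp BE+E\tp BZ\|_F^2=\tfrac12\|ca^*-\bar ac\tp\|_F^2=\|c\|_2^2-|a\tp c|^2 .
\end{equation*}
Therefore \eqref{eq:q} gives
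\begin{equation}\label{eq:rankone}
0\le q(E)=v^*Av-(a^*Ma)\,v^*Bv+\|c\|_2^2-|a\tp c|^2 .
\end{equation}
Since $a^*Ma\ge\mu_j$ and $v^*Bv>0$, the right-hand side is at most $(d_j(A^\sharp)-\mu_j)\,v^*Bv$.
\end{proof}

The perturbation $A^\sharp-A$ is not small in norm, even at a minimizer. The next proposition bounds its effect on the first $p$ eigenvalues.

\begin{proposition}\label{prop:trace}
Let $A\succ0$, and let $\Xi\succeq0$ satisfy $Z^*AZ\preceq\Xi+HM_+$. Then
\begin{equation*}
\sum_{j=1}^p(\mu_j-d_j)_+\le\tr\Xi+\gamma+\tr(M_-V^*V).
\end{equation*}
\end{proposition}

\begin{proof}
Proposition \ref{prop:rankone} and Lemma \ref{lem:pencil}(ii) give $(\mu_j-d_j)_+\le d_j(A^\sharp)-d_j$. It thus suffices to bound $\sum_{j\le p}d_j(A^\sharp)$, which we do with a test subspace.

Let $F_p$ consist of the first $p$ columns of $F$, let $V_p$ consist of the first $p$ rows of $V$, and let $D_p:=\Diag(d_1,\dots,d_p)$. Put $N:=(I+M_-)^{-1}$. This is the function $h\mapsto1/\max\{1,h\}$ applied to $H$. Checking the cases $h\le1$ and $h>1$ shows that
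\begin{equation}\label{eq:N}
0\prec N\preceq I,\qquad I-HN=M_+,\qquad 2N-NHN\succeq N,\qquad NHM_+N+M_+^2=M_+ .
\end{equation}
Define
\begin{equation*}
G:=Z\tp BF_p=V_p\tp,\qquad R:=G^*\bar NG,\qquad E:=F_p+\bar Z\bar NG .
\end{equation*}
We use the identities $F_p^*BF_p=I$, $Z\tp B\bar Z=-\bar H$ and $Z\tp AF_p=GD_p$, and the fact that complex conjugation preserves the semi-definite order. They give
\begin{align*}
E^*BE&=I+G^*\,\overline{(2N-NHN)}\,G\ \succeq\ I+R,\\
Z\tp BE&=\overline{(I-HN)}\,G=\bar M_+G,\\
E^*AE&=D_p+RD_p+D_pR+G^*\,\overline{(NZ^*AZN)}\,G .
\end{align*}
By the hypothesis on $\Xi$ and the last identity in \eqref{eq:N},
\begin{equation*}
0\preceq E^*A^\sharp E\preceq(I+R)D_p+D_pR+G^*\bar M_+G+G^*\bar N\bar\Xi\bar NG .
\end{equation*}
Lemma \ref{lem:pencil}(iii) now yields
\begin{align*}
\sum_{j=1}^pd_j(A^\sharp)&\le\tr\big((I+R)^{-1}E^*A^\sharp E\big)\\
&\le\tr D_p+\tr\big(D_pR(I+R)^{-1}\big)+\tr\big(G^*\bar M_+G\big)+\tr\big(\bar\Xi\,\bar NG(I+R)^{-1}G^*\bar N\big).
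\end{align*}
We bound the last three terms in turn. Since $R(I+R)^{-1}\preceq R\preceq G^*G$, the first is at most $\tr(V_p^*D_pV_p)\le\tr(V^*DV)$. The second equals $\tr(M_+V_p^*V_p)\le\tr(M_+V^*V)$. For the third, the matrix $G_1:=\bar N^{1/2}G$ satisfies $R=G_1^*G_1$ and $G_1(I+G_1^*G_1)^{-1}G_1^*\preceq I$. Hence $\bar NG(I+R)^{-1}G^*\bar N\preceq\bar N\preceq I$, and the third term is at most $\tr\Xi$. Altogether,
\begin{equation*}
\sum_{j=1}^p\big(d_j(A^\sharp)-d_j\big)\le\tr\Xi+\tr(V^*DV)+\tr(M_+V^*V).
\end{equation*}
Writing $M_+=M+M_-$ and applying \eqref{eq:V} completes the proof.
\end{proof}

The choice $\Xi=\Gamma$ is admissible by \eqref{eq:Gamma} and Lemma \ref{lem:sym}. If $H\preceq I$, it gives the bound $2\gamma$. Otherwise the term $\tr(M_-V^*V)$ remains, and $V$ can be arbitrarily large because the symplectic group is not compact. We control this term by passing to the Williamson coordinates of a modified matrix.

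\begin{proposition}\label{prop:three}
If $A\succ0$, then $\sum_{j=1}^p(\mu_j-d_j)_+\le3\gamma$.
\end{proposition}

\begin{proof}
Let $\Pi$ be the spectral projector of $H$ for the eigenvalues larger than $1$, and set
\begin{equation*}
x:=\tr(\Pi Z^*AZ),\qquad y:=\tr(HM_-),\qquad z:=\tr(\Pi K^*K).
\end{equation*}
These numbers are nonnegative. Since $\Gamma\succeq0$,
\begin{equation}\label{eq:xyz}
x+y+z=\tr(\Pi\Gamma)\le\gamma .
\end{equation}
With $N$ as in \eqref{eq:N}, let $\Theta:=(I-N)/8$. On an eigenvector of $H$ with eigenvalue $h>1$, it acts as $(1-1/h)/8$. On the other eigenvectors it vanishes. Hence
\begin{equation}\label{eq:Theta}
0\preceq\Theta\preceq\tfrac18\Pi,\qquad H\Theta H=\tfrac18HM_-,\qquad\tr\Theta\le\tfrac y8,\qquad M_-=\Theta^{1/2}(8HM_-)^{1/2}.
\end{equation}
Define
\begin{equation*}
Q:=[Z\Theta^{1/2}\ \ \bar Z\bar\Theta^{1/2}],\qquad A':=A+BQQ^*B .
\end{equation*}
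The matrix $QQ^*$ is real, so $A'$ is real symmetric and $A'\succeq A$. By \eqref{eq:hess}, the penalty function built from $A'$ also has a positive semi-definite Hessian at $X$. The matrices $H$, $K$ and $M$ do not depend on $A$. We mark the other quantities associated with $A'$ by a prime.

\emph{Step 1: Proposition \ref{prop:trace} for $A'$.} By \eqref{eq:blocks},
\begin{equation*}
Z^*A'Z=Z^*AZ+H\Theta H+K^*\bar\Theta K .
\end{equation*}
Since $K\tp=-K$, we have $\tr(K^*\bar\Theta K)=\tr(\Theta K^*K)\le z/8$. Therefore
\begin{equation*}
s:=\gamma'-\gamma=\tr(H\Theta H+K^*\bar\Theta K)\le(y+z)/8 .
\end{equation*}
Let $\Xi:=\Gamma+K^*\bar\Theta K\succeq0$. By \eqref{eq:Gamma} and \eqref{eq:Theta},
\begin{equation*}
Z^*A'Z=\Xi+HM_+-\tfrac78HM_--K^*K\preceq\Xi+HM_+ .
\end{equation*}
Thus Proposition \ref{prop:trace} gives
\begin{equation}\label{eq:step1}
\sum_{j=1}^p(\mu_j-d_j')_+\le2\gamma+\frac y8+\frac z4+\tr(M_-V'^*V').
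\end{equation}

\emph{Step 2: the last term in \eqref{eq:step1}.} Put $\hat D:=D'\oplus D'$ and $T:=[F'\ \bar F']^*BZ=\left[\begin{smallmatrix}U'\\-V'\end{smallmatrix}\right]$. By \eqref{eq:frame}, the inequality $A'\succeq BZ\Theta Z^*B$ becomes $\hat D\succeq T\Theta T^*$. That is, $\|\hat D^{-1/2}T\Theta^{1/2}\|_2\le1$. The last identity in \eqref{eq:Theta} then gives $\|\hat D^{-1/2}TM_-\|_F^2\le8y$. By \eqref{eq:UV},
\begin{equation*}
\|\hat D^{1/2}T\Pi\|_F^2=\tr(\Pi Z^*A'Z)\le x+s,\qquad T^*T=H+2V'^*V'.
\end{equation*}
The Cauchy--Schwarz and arithmetic--geometric mean inequalities now yield
\begin{align*}
y+2\tr(M_-V'^*V')&=\big\langle\hat D^{1/2}T\Pi,\ \hat D^{-1/2}TM_-\big\rangle\\
&\le\sqrt{y(8x+y+z)}\le\frac{3y}2+\frac{8x+y+z}6 .
\end{align*}
Consequently,
\begin{equation}\label{eq:step2}
\tr(M_-V'^*V')\le\frac{2x}3+\frac y3+\frac z{12}.
\end{equation}

\emph{Step 3: from $A'$ back to $A$.} We have $A'=EE^*$ for $E:=[A^{1/2}\ \ BQ]$, and
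\begin{equation*}
E^*BE=\begin{bmatrix}A^{1/2}BA^{1/2}&A^{1/2}Q\\Q^*A^{1/2}&Q^*BQ\end{bmatrix}.
\end{equation*}
Lemma \ref{lem:pencil}(iv) and the triangle inequality give
\begin{equation*}
\sum_{j=1}^n(d_j'-d_j)\le\|A^{1/2}Q\|_*+\tfrac12\|Q^*BQ\|_* .
\end{equation*}
Let $\Omega:=\Theta^{1/2}\oplus\bar\Theta^{1/2}$. Then $Q=[Z\ \bar Z]\Omega=[Z\Pi\ \bar Z\bar\Pi]\Omega$ and $\|\Omega\|_F^2\le y/4$. By \eqref{eq:blocks}, $\|[Z\ \bar Z]^*BQ\|_F^2=2s$. The nuclear norm of a product of two matrices is at most the product of their Frobenius norms, so
\begin{equation*}
\|A^{1/2}Q\|_*\le\sqrt{2x\cdot\frac y4}\le\frac x3+\frac{3y}8,\qquad
\|Q^*BQ\|_*\le\sqrt{\frac y4\cdot2s}\le\frac{y+z}4 .
\end{equation*}
Every difference $d_j'-d_j$ is nonnegative by Lemma \ref{lem:pencil}(ii). Hence
\begin{equation}\label{eq:step3}
\sum_{j=1}^p(d_j'-d_j)\le\frac x3+\frac y2+\frac z8 .
\end{equation}

Finally, $(\mu_j-d_j)_+\le(\mu_j-d_j')_++(d_j'-d_j)$. Combining \eqref{eq:step1}--\eqref{eq:step3} with \eqref{eq:xyz}, we obtain
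\begin{equation*}
\sum_{j=1}^p(\mu_j-d_j)_+\le2\gamma+x+\frac{23}{24}\,y+\frac{11}{24}\,z\le3\gamma .\qedhere
\end{equation*}
\end{proof}

\subsection{The Global Optimality Inequality}\label{sec:main}

We now return to an arbitrary penalty parameter. Recall that $h_1\ge\dots\ge h_p$, each counted twice, are the eigenvalues of the symmetric part of $J_p\tp X\tp J_nX$.

\begin{theorem}\label{thm:main}
Let $A\in\bb{R}^{2n\times2n}$ be symmetric and let $\beta>0$. If $X\in\bb{R}^{2n\times2p}$ satisfies $\nabla^2f_\beta(X)\succeq0$, then $A\succeq0$,
\begin{equation}\label{eq:main-eig}
\sum_{j=1}^p\big(\beta(1-h_j)-d_j\big)_+\le\frac32\inner{\nabla f_\beta(X),X},
\end{equation}
and
\begin{equation}\label{eq:main}
f_\beta(X)-f_\beta^\star\le2\inner{\nabla f_\beta(X),X}.
\end{equation}
\end{theorem}

\begin{proof}
By scaling, we may take $\beta=1$. Lemma \ref{lem:sym} gives $A\succeq0$.

Suppose first that $A\succ0$. Then \eqref{eq:main-eig} is Proposition \ref{prop:three}. Let $w_j:=(1-d_j)_+\in[0,1]$. If $w_j>0$, then $w_j-h_j=\mu_j-d_j$. So in all cases
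\begin{equation*}
\tfrac12(w_j^2-h_j^2)\le w_j(w_j-h_j)\le(\mu_j-d_j)_+ .
\end{equation*}
By \eqref{eq:fgamma} and Lemma \ref{lem:value},
\begin{equation}\label{eq:gap}
f(X)-f^\star\le\gamma+\frac12\sum_{j=1}^p(w_j^2-h_j^2)\le\gamma+\sum_{j=1}^p(\mu_j-d_j)_+ .
\end{equation}
The right-hand side is at most $4\gamma=2\inner{\nabla f(X),X}$.

If $A$ is singular, apply the above to $A+tI$ with $t>0$. The Hessian at $X$ remains positive semi-definite. Letting $t\downarrow0$ gives \eqref{eq:main-eig}, and it gives $f(X)-f(Y)\le2\inner{\nabla f(X),X}$ for each fixed $Y$. Taking the supremum over $Y$ proves \eqref{eq:main}.
\end{proof}

Inequality \eqref{eq:main-eig} provides a computable lower bound for each of $d_1,\dots,d_p$, with no information about the rest of the spectrum. Since Theorem \ref{thm:main} holds for all symmetric $A$, a shift extends it to every point.

\begin{theorem}\label{thm:all}
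Let $A$ be symmetric, $\beta>0$ and $X,Y\in\bb{R}^{2n\times2p}$. If a symmetric matrix $P$ satisfies $\nabla^2f_\beta(X)(\Delta,\Delta)\ge-\inner{\Delta,P\Delta}$ for all $\Delta$, then
\begin{equation*}
f_\beta(X)-f_\beta(Y)\le2\inner{\nabla f_\beta(X),X}+\tfrac32\inner{X,PX}+\tfrac12\inner{Y,PY}.
\end{equation*}
In particular, the choice $P=\lambda(X)I$ shows that \eqref{eq:intro2} holds for all $X$ and $Y$.
\end{theorem}

\begin{proof}
The penalty function of $A+P$ is $f_\beta+\frac12\inner{\cdot,P\,\cdot}$, and its Hessian at $X$ is positive semi-definite. By \eqref{eq:main},
\begin{equation*}
f_\beta(X)+\tfrac12\inner{X,PX}-f_\beta(Y)-\tfrac12\inner{Y,PY}\le2\inner{\nabla f_\beta(X)+PX,X}.\qedhere
\end{equation*}
\end{proof}

\begin{corollary}\label{cor:saddle}
Let $A$ be symmetric and $\beta>0$.
\begin{enumerate}
\item[(i)] A point $X$ is a global minimizer of \eqref{TPM} if and only if $\nabla^2f_\beta(X)\succeq0$ and $\inner{\nabla f_\beta(X),X}=0$.
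\item[(ii)] If $\inner{\nabla f_\beta(X_k),X_k}\to0$ and $\lambda(X_k)(1+\|X_k\|_F^2)\to0$, then $f_\beta(X_k)\to f_\beta^\star$, whether or not the sequence $(X_k)$ is bounded.
\item[(iii)] Let $A\succ0$ and $\rho\ge\beta p/(2\lambda_{\min}(A))$. Every $X$ with $\inner{\nabla f_\beta(X),X}=0$ satisfies
\begin{equation*}
\|X\|_F^2\le\rho\qquad\text{and}\qquad f_\beta(X)-f_\beta^\star\le2\rho\,\lambda(X).
\end{equation*}
\end{enumerate}
\end{corollary}

\begin{proof}
The conditions in (i) are clearly necessary, and they are sufficient by \eqref{eq:main}. For (ii), inequality \eqref{eq:intro2} gives $\limsup_kf_\beta(X_k)\le f_\beta(Y)$ for every $Y$. In (iii), the hypothesis and \eqref{eq:grad} give
\begin{equation*}
\inner{X,AX}=\beta\big(\inner{W,J_p}-\|W\|_F^2\big)\le\tfrac\beta4\|J_p\|_F^2=\tfrac{\beta p}2 ,
\end{equation*}
so $\|X\|_F^2\le\rho$. A global minimizer $Y$ exists by coercivity, and it obeys the same bound. Now apply \eqref{eq:intro2}.
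\end{proof}

Part (ii) covers semi-definite matrices such as $A=I_n\oplus0$, for which $f_\beta^\star=0$ is not attained. The next proposition shows how far the constant in \eqref{eq:main} could be lowered.

\begin{proposition}\label{prop:sharp}
Let $c_{n,p}$ be the smallest constant that can replace $2$ in \eqref{eq:main} for given $n$ and $p$. Then $c_{n,1}=1/2$, and $1/2<c_{n,p}\le2$ for $2\le p\le n$.
\end{proposition}

\begin{proof}
Take $\beta=1$. If $A=I_n\oplus0$ and $X\in\Sp(2p,2n)$, then $\nabla^2f(X)\succeq0$ and $\inner{\nabla f(X),X}=2f(X)>0$. Also $f^\star=0$, as one sees along $(tI_n\oplus t^{-1}I_n)X$ with $t\to0$. Hence $c_{n,p}\ge1/2$.

If $p=1$, the last two terms of \eqref{eq:rankone} cancel. For $A\succ0$, the proof of Proposition \ref{prop:rankone} then works with $A$ in place of $A^\sharp$ and gives $\mu_1\le d_1$. So \eqref{eq:gap} yields $f(X)-f^\star\le\gamma$. Singular $A$ are handled by the same limit as before. Thus $c_{n,1}=1/2$.

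Now let $p\ge2$ and $A=D\oplus D$ with $D=\Diag(d_1,2,\dots,2)$. Let $e_k$ be the coordinate vectors of $\bb{R}^{2p}$. Let rows $1,2,n+1,n+2$ of $X$ be $e_1\tp,e_2\tp,e_2\tp,e_1\tp$, and let the other rows be zero. Then $W=0$. If rows $j$ and $n+j$ of $\Delta$ are $a_j\tp$ and $b_j\tp$, the form \eqref{eq:hess} equals
\begin{equation*}
\sum_{j=1}^n\Big((d_j-1)\big(\|a_j\|_2^2+\|b_j\|_2^2\big)+\|a_j-J_pb_j\|_2^2\Big)+\tfrac12\big\|X\tp J_n\Delta+\Delta\tp J_nX\big\|_F^2 .
\end{equation*}
For $d_1=1$ this is nonnegative. It vanishes only if $a_j=b_j=0$ for $j\ge2$, $a_1=J_pb_1$, and
\begin{equation*}
a_1e_2\tp-e_2a_1\tp+e_1b_1\tp-b_1e_1\tp=0 .
\end{equation*}
Applying the last equation to $e_k$ for $k\ge3$ shows that $a_1,b_1\in\operatorname{span}\{e_1,e_2\}$. Since $p\ge2$, $J_p$ maps this plane into its orthogonal complement, so $\Delta=0$. The Hessian is therefore positive definite for $d_1=1$, and hence also for some $d_1\in(0,1)$. For that value, \eqref{eq:fgamma} and Lemma \ref{lem:value} give $f(X)-f^\star=\gamma+\frac12(1-d_1)^2>\gamma$.
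\end{proof}

\subsection{Consequences for the Constrained Problem}\label{sec:cop}

Let $A\succ0$ and suppose that $X\tp J_nX$ is invertible. The symplectic Rayleigh--Ritz procedure (see \cite{WXL}) produces an $\hat X\in\Sp(2p,2n)$ with the same range as $X$ and with
\begin{equation*}
\hat X\tp A\hat X=\Diag(\theta_1,\dots,\theta_p,\theta_1,\dots,\theta_p),\qquad\theta_1\le\dots\le\theta_p .
\end{equation*}
The objective error of $\hat X$ in \eqref{COP} is $\sum_{j\le p}(\theta_j-d_j)$. The following proposition turns the bounds of Section \ref{sec:main} into bounds for the Ritz values $\theta_j$ and for the computed subspace.

\begin{proposition}\label{prop:ritz}
Let $A\succ0$, $\beta>d_p$ and $\delta:=f_\beta(X)-f_\beta^\star<(\beta-d_p)^2/(2\beta)$. Then $X\tp J_nX$ is invertible, $\theta_j\ge d_j$ for $j\le p$, and
\begin{equation*}
\sum_{j=1}^p(\theta_j-d_j)\le\frac{2\beta}{\beta-d_p}\,\delta .
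\end{equation*}
Suppose also that $p<n$ and $d_p<d_{p+1}$. Expand $\hat X$ in the columns of $S$, and let $\hat X_\perp$ be its component along the columns $j$ and $n+j$ with $p<j\le n$. Then
\begin{equation*}
\tfrac12\big\langle\hat X_\perp,A\hat X_\perp\big\rangle\le\frac{d_{p+1}}{d_{p+1}-d_p}\sum_{j=1}^p(\theta_j-d_j).
\end{equation*}
\end{proposition}

\begin{proof}
Take $\beta=1$. If $h_p\le0$, then Lemma \ref{lem:value} gives $\delta\ge\frac12-\psi(d_p)=\frac12(1-d_p)^2$, which is excluded. So the symmetric part of $J_p\tp W$ is positive definite, and $W$ is invertible. Lemma \ref{lem:pencil}(iii), applied to the complex form $\hat Z$ of $\hat X$, gives $\theta_j\ge d_j$.

Write $X=\hat XC$. Then $f(X)$ is the value at $C$ of the penalty function of $\hat X\tp A\hat X$. Lemma \ref{lem:value} with $n=p$ gives $f(X)\ge\sum_j\psi(\theta_j)$. Hence
\begin{equation*}
\sum_{j=1}^p\big(\psi(\theta_j)-\psi(d_j)\big)\le\delta,
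\end{equation*}
and every term is nonnegative. The term $j=p$ forces $\theta_p<1$. The first bound now follows from
\begin{equation*}
\psi(\theta_j)-\psi(d_j)=\tfrac12(\theta_j-d_j)(2-\theta_j-d_j)\ge\tfrac12(\theta_j-d_j)(1-d_p).
\end{equation*}

For the second bound, let $U,V$ be the Williamson coordinates of $\hat Z$, with rows $u_j,v_j$. The quantity to be bounded is $\omega:=\sum_{j>p}d_j(\|u_j\|_2^2+\|v_j\|_2^2)$. Since $U^*U=I+V^*V$, we can write $U=O(I+V^*V)^{1/2}$ with $O^*O=I_p$. The squared row norms $o_j$ of $O$ satisfy $o_j\le\min\{1,\|u_j\|_2^2\}$ and $\sum_jo_j=p$. Therefore
\begin{equation*}
\sum_{j=1}^p(\theta_j-d_j)\ge\omega-\sum_{j\le p}d_j(1-o_j)\ge\omega-d_p\sum_{j>p}o_j\ge\Big(1-\frac{d_p}{d_{p+1}}\Big)\omega .\qedhere
\end{equation*}
\end{proof}

The constants in Theorem \ref{thm:all} do not depend on $\beta$. We may therefore let $\beta\to\infty$, which gives the same inequality on the manifold. Recall that $\Delta$ is tangent to $\Sp(2p,2n)$ at $X$ if $X\tp J_n\Delta+\Delta\tp J_nX=0$.

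\begin{corollary}\label{cor:cop}
Let $A$ be symmetric, $X,Y\in\Sp(2p,2n)$ and $\sigma\ge0$. Let $L\in\bb{R}^{2p\times2p}$ be skew-symmetric, and suppose that every tangent vector $\Delta$ at $X$ satisfies
\begin{equation}\label{eq:laghess}
\inner{\Delta,A\Delta}+\big\langle L,\Delta\tp J_n\Delta\big\rangle\ge-\sigma\|\Delta\|_F^2 .
\end{equation}
Then
\begin{equation*}
\tfrac12\inner{X,AX}-\tfrac12\inner{Y,AY}\le2\inner{AX-J_nXL,X}+\tfrac\sigma2\left(3\|X\|_F^2+\|Y\|_F^2\right).
\end{equation*}
\end{corollary}

\begin{proof}
Let $X_\beta:=X\big(I+\frac1{2\beta}J_p\tp L\big)$. As $\beta\to\infty$, we have $X_\beta\to X$ and $\beta(X_\beta\tp J_nX_\beta-J_p)\to L$. Hence $f_\beta(X_\beta)\to\frac12\inner{X,AX}$ and $\nabla f_\beta(X_\beta)\to AX-J_nXL$.

We claim that $\limsup_{\beta\to\infty}\lambda(X_\beta)\le\sigma$, where $\lambda(X_\beta)$ refers to $f_\beta$. Otherwise there are $\sigma'>\sigma$, a sequence $\beta\to\infty$ and matrices $\Delta_\beta\to\Delta$ of unit Frobenius norm with $\nabla^2f_\beta(X_\beta)(\Delta_\beta,\Delta_\beta)\le-\sigma'$. The sum of the first two terms of \eqref{eq:hess} converges to the left-hand side of \eqref{eq:laghess}. The third term is nonnegative and must stay bounded. So $\Delta$ is tangent at $X$ and violates \eqref{eq:laghess}, a contradiction.

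Since $f_\beta(Y)=\frac12\inner{Y,AY}$ for all $\beta$, it remains to pass to the limit in \eqref{eq:intro2}.
\end{proof}

If $L$ is chosen so that $AX-J_nXL$ is tangent, then this matrix is the Riemannian gradient for the Euclidean metric, and the left-hand side of \eqref{eq:laghess} is the Riemannian Hessian. Corollary \ref{cor:cop} thus bounds the error at every approximate second-order stationary point of \eqref{COP}, in spite of the duality gap.

\section{Algorithmic Framework}\label{sec:alg}

\subsection{A Negative-Curvature Method for the Penalty Problem}

In this section $A\succ0$. Minimizing $f_\beta$ along the ray through $X$ enforces the condition $\inner{\nabla f_\beta(X),X}=0$. Since $f_\beta(\tau X)$ is a convex quadratic in $\tau^2$, a minimizer over $\tau\ge0$ is
\begin{equation*}
\tau(X):=\frac{\big(\inner{W,J_p}-\inner{X,AX}/\beta\big)_+^{1/2}}{\|W\|_F},\qquad\text{with }\tau(X):=0\text{ if }W=0 .
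\end{equation*}
By Corollary \ref{cor:saddle}(iii), every rescaled point has negative curvature at least proportional to its error. Algorithm \ref{alg:nc} alternates rescaling with a step along such a direction, in the spirit of the Hessian eigenvector steps of \cite{MMMO}. Any descent procedure may be inserted in line \ref{line:free}. The method can thus serve as a safeguard and stopping test for the Barzilai--Borwein iteration of \cite{WXL} with fixed $\beta$.

\begin{algorithm}[ht]
\caption{Rescaled negative-curvature method for \eqref{TPM}}\label{alg:nc}
\begin{algorithmic}[1]
\Require $A\succ0$, $\beta>0$, $X^{(0)}\in\bb{R}^{2n\times2p}$, tolerance $\varepsilon>0$, and $\rho\ge\beta p/(2\lambda_{\min}(A))$.
\State Set $\eta:=\varepsilon/(4\rho)$.
\For{$k=0,1,\dots$}
\State Choose any $X$ with $f_\beta(X)\le f_\beta(X^{(k)})$, for example $X=X^{(k)}$.\label{line:free}
\State Set $\tilde X^{(k)}:=\tau(X)X$ and $\mathcal H_k:=\nabla^2f_\beta(\tilde X^{(k)})$.
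\State Find $\Delta$ with $\|\Delta\|_F=1$ and $\mathcal H_k(\Delta,\Delta)\le\lambda_{\min}(\mathcal H_k)+\eta$. Set $\kappa:=-\mathcal H_k(\Delta,\Delta)$.\label{line:eig}
\If{$\kappa\le\eta$}
\State \Return $\tilde X^{(k)}$
\EndIf
\State Let $X^{(k+1)}$ be whichever of $\tilde X^{(k)}\pm\sqrt{2\kappa/\beta}\,\Delta$ has the smaller value of $f_\beta$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global rate of Algorithm \ref{alg:nc}]\label{thm:rate}
For every initial point and every iteration $k\ge1$ that is reached,
\begin{equation*}
f_\beta(\tilde X^{(k)})-f_\beta^\star\le\frac{32\beta\rho^2}k .
\end{equation*}
The algorithm stops after at most $1+64\beta\rho^2/\varepsilon$ updates, and the returned point $X$ satisfies $f_\beta(X)-f_\beta^\star\le\varepsilon$.
\end{theorem}

\begin{proof}
Let $\delta_k:=f_\beta(\tilde X^{(k)})-f_\beta^\star$. Corollary \ref{cor:saddle}(iii) and line \ref{line:eig} give
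\begin{equation*}
\delta_k\le2\rho\,\lambda(\tilde X^{(k)})\le2\rho(\kappa+\eta)_+ .
\end{equation*}
If the algorithm stops, then $\delta_k\le4\rho\eta=\varepsilon$. Otherwise $\kappa>\eta$, and $\max\{\delta_k,\varepsilon\}\le4\rho\kappa$.

The singular values of the skew-symmetric matrix $\Delta\tp J_n\Delta$ come in equal pairs, and their sum is at most $\|\Delta\|_F^2=1$. Hence $\|\Delta\tp J_n\Delta\|_F^2\le1/2$. Along the line through $\tilde X^{(k)}$ in the direction $\Delta$, the function $f_\beta$ is a quartic polynomial. Averaging over the two signs removes its odd terms, so
\begin{equation*}
\min_\pm f_\beta(\tilde X^{(k)}\pm t\Delta)\le f_\beta(\tilde X^{(k)})-\frac\kappa2t^2+\frac\beta8t^4 .
\end{equation*}
For $t^2=2\kappa/\beta$ the decrease is at least $\kappa^2/(2\beta)$. With $\alpha:=32\beta\rho^2$, we obtain
\begin{equation*}
\delta_{k+1}\le\delta_k-\max\{\delta_k,\varepsilon\}^2/\alpha .
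\end{equation*}
As long as $\delta_{k+1}>0$, this implies $1/\delta_{k+1}\ge1/\delta_k+1/\alpha$. Hence $\delta_k\le\alpha/k$. After $\lceil\alpha/\varepsilon\rceil$ updates the error is at most $\varepsilon$. Each further update lowers it by at least $\varepsilon^2/\alpha$, so at most $\alpha/\varepsilon$ further updates can occur.
\end{proof}

If $\beta>d_p$ and $\varepsilon<(\beta-d_p)^2/(2\beta)$, then Proposition \ref{prop:ritz} applies to the returned point. One Rayleigh--Ritz step gives $d_1,\dots,d_p$ with total error at most $2\beta\varepsilon/(\beta-d_p)$, even when $d_p=d_{p+1}$.

\subsection{Cost Analysis}

By \eqref{eq:grad}, one product with $\mathcal H_k$ costs $O(\mathrm{nnz}(A)\,p+np^2)$ operations, where $\mathrm{nnz}(A)$ is the number of nonzero entries of $A$. This is the order of one gradient evaluation. Since $\|\tilde X^{(k)}\|_F^2\le\rho$, formula \eqref{eq:hess} gives $\|\mathcal H_k\|_2\le\Lambda:=\|A\|_2+\beta(1+3\rho)$.

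Line \ref{line:eig} can be carried out by the Lanczos method with a uniformly random start. For an SPD matrix of order $m$, this method finds the largest eigenvalue to relative accuracy $\zeta\in(0,1)$, with probability at least $1-\xi$, in $O(\zeta^{-1/2}\log(m/\xi))$ steps of exact arithmetic \cite{KW}. We apply it to $2\Lambda I-\mathcal H_k$ with $\zeta=\eta/(3\Lambda)$ and take a union bound over the iterations. Apart from the optional work in line \ref{line:free}, the conclusions of Theorem \ref{thm:rate} then hold with probability at least $1-\xi$ after
\begin{equation*}
O\Big(\beta\rho^{5/2}\Lambda^{1/2}\,\varepsilon^{-3/2}\log\frac{np\beta\rho^2}{\varepsilon\xi}\Big)
\end{equation*}
Hessian products, as $\varepsilon\to0$. This is a worst-case guarantee for the penalty model. We do not claim that the method is faster than Krylov eigensolvers applied directly to the pencil $(A,B)$, and we report no numerical experiments.

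\section{Conclusion}\label{sec:con}

We have shown that the global error of the symplectic trace-penalty function is controlled at every point by the radial derivative and the smallest Hessian eigenvalue, with universal constants. The absence of spurious second-order stationary points \cite{WXL} is the case in which both quantities vanish. The inequality needs no assumption on the symmetric matrix $A$ or on $\beta$, and it passes to the symplectic Stiefel manifold. For SPD matrices it yields certified eigenvalue approximations at a gap-free rate.

Two questions remain open. The first is the exact value of $c_{n,p}\in(1/2,2]$ for $p\ge2$. The second is whether a gradient method with random initialization and no negative-curvature steps has a comparable global rate on \eqref{TPM}.

\end{document}
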